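# Start-Time Dependent Variable Costs: Network Flows When Technology Improves, General Linear Programming After One Setback

Claude

*Autonomous unpublished manuscript*

In the strategic planning model of Luedtke and Nemhauser, the variable cost of an activity is set by the period in which it starts. The model is motivated by improving technology, but its polyhedral theory makes no use of this feature. We ask what the feature is worth. We answer the question for the convex hull of the concave formulation, which was left undescribed, and for the problem of serving one market with identical plants.

Suppose that the data are polynomially bounded integers and that variable costs never rise. Then separation over the hull and the single-market problem can both be solved exactly in $T^{1+o(1)}$ time over $T$ periods, although the known separation program has $\Theta(T^2)$ variables. Conversely, computing the value of a minimum-cost flow reduces to evaluating the hull, even without fixed costs. If variable costs may rise just once, while fixed costs never rise, then membership in the hull is as hard as general linear feasibility, facets can have exponentially large denominators, and the single-market problem is strongly $\mathcal{NP}$-hard.

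*Subject classifications:* integer programming: theory; networks/graphs: flow algorithms; facilities/equipment planning: capacity expansion; technology.

## 1. Introduction

We study the role of technological improvement in the planning model of Luedtke and Nemhauser (2009). An activity in this model needs an installation, and the installation date determines its unit cost for the rest of the horizon. Planners delay because later technology is cheaper to operate, and variable costs decline in all the test instances of that paper. Its theorems, however, hold for arbitrary nonnegative costs. It is natural to ask whether declining costs make anything easier and, if so, how much departure from them can be tolerated.

For the two compact mixed-integer formulations of a single activity, the convex hulls are explicit for all costs and can be separated in $O(T^2)$ time. The smallest formulation, which minimizes a concave function of the activity levels alone, is different. Luedtke and Nemhauser did not obtain a description of its hull, and they separate over it with a linear program having $\Theta(T^2)$ variables. We show that the order of the costs is decisive for this hull. The same is true for a closely related integer problem, in which $n$ identical plants serve one market with fluctuating demand.

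Capacity expansion under technological change has a long history (e.g., Hinomoto 1965, Rajagopalan et al. 1998), but the work closest to ours is in location theory. Hajiaghayi et al. (2016) use interval matrices to show that the linear relaxation of fault-tolerant $k$-median on a line has an integer optimum. Our starting point, Theorem 1, is an observation of the same kind. It combines the level-set representation of service costs (Cornuéjols et al. 1980) with the passage from interval matrices to networks (Veinott and Wagner 1962). The resulting network can have $\Theta(T^2)$ arcs, so a direct application of any flow algorithm takes at least quadratic time. Our way around this is in the spirit of scaling for separable convex programs (Hochbaum and Shanthikumar 1990) and iterative refinement (Adil et al. 2019).

On the negative side, De Loera and Onn (2006) and Průša and Werner (2019) show that several structured linear programs are universal, including three-way transportation and the relaxation of general facility location. These constructions are free to choose a whole array of data. Here we may choose only one variable cost, one fixed cost, and one demand per period.

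Our main contribution is a sharp division between two cases.

- With nonincreasing variable costs, both problems reduce to logarithmically many flow problems of nearly linear size. Minimum-cost flow also reduces back to them, even without fixed costs.
- With one increase in the variable cost, the hull encodes arbitrary linear systems, and the single-market problem encodes their integer solutions.

We define the problems in §2. We treat improving technology in §3, including an extension to scenario trees, and a single cost increase in §4. We close with some remarks in §5.

## 2. Problem Definition

An activity started in period $p\in\{1,\ldots,T\}$ has fixed cost $f_p$, variable cost $c_p$, and capacity $M$ per period. Costs are nonnegative integers and $M$ is a positive integer. The cost of activity levels $x\in[0,M]^T$ is given by $h(\mathbf 0)=0$ and otherwise by

$$h(x)=\min\Big\{f_p+c_p\sum_{t=1}^T x_t:\ p\le\min\{t:x_t>0\}\Big\}.$$

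Let $E=\{(\mu,x)\in\mathbb R\times[0,M]^T:\mu\ge h(x)\}$. Then $\operatorname{conv}(E)$ is the epigraph of the convex envelope $\hat h$ of $h$. When discussing $E$ we take $M=1$, which is achieved by replacing $x$ with $x/M$ and $c$ with $Mc$.

Given integer demands $0\le d_t\le nM$, the single-market problem is

$$\text{(SM)}\qquad \min\Big\{\sum_{i=1}^n h(x^i):\ \sum_{i=1}^n x^i=d,\ \ x^i\in[0,M]^T\Big\}.$$

This is problem SP of Luedtke and Nemhauser with identical production nodes, one demand node, and free distribution. We report a plan by the number of plants started in each period. Production then goes to the cheapest open plants.

### 2.1. A Common Linear Program

Consider ordered start *options* $p=1,\ldots,N$ and a set $J$ of *requirements*. Requirement $j$ is attached to an option $t_j$. It has a level $D_j\in[0,n]$ and a positive integer weight $w_j$, and it can be served from any $p\le t_j$ at unit cost $b_{pj}=w_jc_p$. Define

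$$
\begin{aligned}
\text{(P)}\quad\min\ &\sum_p f_py_p+\sum_{j\in J}\sum_{p\le t_j}b_{pj}x_{pj}\\
\text{s.t. }&\sum_{p\le t_j}x_{pj}=D_j\quad\forall j,\qquad 0\le x_{pj}\le y_p\quad\forall j,\ p\le t_j,\\
&\sum_p y_p\le n,\qquad y\ge0.
\end{aligned}
$$

This program is feasible and bounded. After elimination of the multipliers of $x_{pj}\le y_p$, its dual is

$$
\begin{aligned}
\text{(SEP)}\quad\max\ &\Psi(\alpha,\lambda)=\sum_jD_j\alpha_j-n\lambda\\
\text{s.t. }&G_p(\alpha):=\sum_{j:\,t_j\ge p}(\alpha_j-b_{pj})^+\le f_p+\lambda\quad\forall p,\qquad\lambda\ge0.
\end{aligned}
$$

Suppose that the options are the periods and each has one requirement of weight one. Then SEP is the separation program of Luedtke and Nemhauser (2009, Theorem 8) at the point $D/n$, with its objective multiplied by $n$. Its feasible solutions are the inequalities $\mu\ge\alpha\cdot x-\lambda$ valid for $E$, and its value is $n\hat h(D/n)$. With $y$ integer, P is problem SM for $M=1$ and $d=D$.

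Weights let us treat SM for any $M$. Write $d_t=MD+r$ with $D$ integer and $0\le r<M$. Give period $t$ a requirement of level $D$ and weight $M-r$ and, if $r>0$, another of level $D+1$ and weight $r$. For integer $y$, the least cost of serving a level is piecewise linear in that level, with integer breakpoints. The two requirements therefore reproduce the operating cost of period $t$ exactly.

Conversely, an instance with unit weights and at least one requirement per option can be *unrolled* into a horizon of $T=|J|$ periods. List the requirements by nondecreasing $t_j$, and give each its own period with the costs of option $t_j$. Within the block of periods belonging to one option, the first constraint of SEP implies the others, and all starts in P can be moved to the first period at no cost. Thus unrolling changes neither the feasible region of SEP nor the continuous or integer value of P.

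### 2.2. Optimality Conditions

The following holds for arbitrary $f$ and $b$. Let $(x,y)$ and $(\alpha,\lambda)$ be feasible, and put $s_p=f_p+\lambda-G_p(\alpha)$. Direct expansion shows that the cost of $(x,y)$ equals

$$\Psi(\alpha,\lambda)+\sum_ps_py_p+\lambda\Big(n-\sum_py_p\Big)+\sum_j\delta_j,\tag{1}$$

where

$$\delta_j=\sum_{p\le t_j}\big[(b_{pj}-\alpha_j)^+x_{pj}+(\alpha_j-b_{pj})^+(y_p-x_{pj})\big]\ge0.$$

Given $y\ge0$, requirement $j$ can be served with $\delta_j=0$ if and only if

$$\sum_{p\le t_j:\ b_{pj}<\alpha_j}y_p\ \le\ D_j\ \le\sum_{p\le t_j:\ b_{pj}\le\alpha_j}y_p.\tag{2}$$

In this case we say that $y$ *clears* $j$ at the *price* $\alpha_j$. Hence $y$ and $(\alpha,\lambda)$ are both optimal exactly when

$$y\text{ clears every }j,\qquad s_py_p=0\ \ \forall p,\qquad\lambda\Big(n-\sum_py_p\Big)=0.\tag{3}$$

We write $y[q,t]=\sum_{p=q}^ty_p$.

## 3. Improving Technology

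In this section, variable costs are nonincreasing and fixed costs are arbitrary. The results for $E$ and SM also cover arbitrary variable costs when the fixed costs are nondecreasing, and in particular when they are zero. In that case, replacing $c_p$ by $\min_{q\le p}c_q$ leaves $h$ unchanged.

### 3.1. A Network Formulation

We allow more general data in the first theorem because we will apply it to rounded costs.

**Theorem 1.** *Let $f$ and $b$ be integer, of any sign, with $b_{pj}$ nonincreasing in $p$. Let $k_j$ be the number of distinct values among $b_{1j},\ldots,b_{t_jj}$. Then SEP is equivalent to a minimum-cost circulation problem with $N+1$ nodes and $N+1+\sum_jk_j$ arcs. It has an integer optimal solution with*

$$\lambda\le\sum_p|f_p|+\sum_j(b_{1j}-b_{t_jj}).$$

*If $n$ and the $D_j$ are integer, then P has an optimal solution with $y$ integer, given by differences of optimal node potentials.*

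**Proof.** Let $\beta_{j1}<\cdots<\beta_{jk_j}$ be the distinct values for requirement $j$. By monotonicity, $\{p\le t_j:b_{pj}\le\beta_{ji}\}$ is an interval $[q_{ji},t_j]$. Because $D_j\ge0$, we may assume $\alpha_j\ge\beta_{j1}$ and write

$$\alpha_j=\beta_{j1}+\sum_i\varphi_{ji},\qquad0\le\varphi_{ji}\le\beta_{j,i+1}-\beta_{ji},$$

with no upper bound when $i=k_j$. For every such representation and every $p\le t_j$,

$$(\alpha_j-b_{pj})^+\le\sum_{i:\,q_{ji}\le p}\varphi_{ji}.$$

Equality holds for all $p$ when the $\varphi_{ji}$ are filled in order of increasing $i$. Thus SEP is equivalent to maximizing $\sum_jD_j(\beta_{j1}+\sum_i\varphi_{ji})-n\lambda$ subject to the bounds on $\varphi$, $\lambda\ge0$, and

$$\sum_{(j,i):\ q_{ji}\le p\le t_j}\varphi_{ji}-\lambda\le f_p\qquad\forall p.\tag{4}$$

Take nodes $0,\ldots,N$ and the following arcs:

- an arc $(t_j,q_{ji}-1)$ of cost $-D_j$ carrying $\varphi_{ji}$;
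- an arc $(0,N)$ of cost $n$ carrying $\lambda$;
- an arc $(p-1,p)$ of cost zero, with upper bound $f_p$ and no lower bound.

Flow conservation makes the flow on $(p-1,p)$ equal to the left-hand side of (4), so this is the required circulation problem. The matrix of (4) is totally unimodular. Hence an optimal vertex is integer, and each of its coordinates is at most the sum of the absolute right-hand sides and the finite upper bounds. This gives the bound on $\lambda$.

With multipliers $y_p$ for (4), the dual problem minimizes

$$\sum_pf_py_p+\sum_j\Big[D_j\beta_{j1}+\sum_{i<k_j}(\beta_{j,i+1}-\beta_{ji})\big(D_j-y[q_{ji},t_j]\big)^+\Big]$$

subject to $y\ge0$, $y[1,N]\le n$, and $y[1,t_j]\ge D_j$ for all $j$. The bracket is the cost of serving $j$ from the cheapest available options, so this is P with $x$ eliminated. Finally, $y_p$ is the potential difference across arc $(p-1,p)$, and integer arc costs admit integer optimal potentials. □

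**Theorem 2.** *Let $c$ be nonincreasing. Every facet of $\operatorname{conv}(E)$, other than a bound on $x$, has the form $\mu\ge\alpha\cdot x-\lambda$ with $\alpha$ and $\lambda$ integer. Moreover, if all demands are multiples of $M$, then replacing $h$ by $\hat h$ does not change the value of SM.*

**Proof.** Take $\bar x$ in the interior of the projection of such a facet onto the $x$-space. The facet is the only valid inequality of the stated form that is tight at $(\hat h(\bar x),\bar x)$. It is therefore the unique optimum of SEP for $n=1$ and $D=\bar x$, and it is integer by Theorem 1.

For the second claim, rescale so that $M=1$. By convexity, the relaxed problem has value $n\hat h(d/n)$. This is the value of P, which is attained with $y$ integer. □

### 3.2. Making the Network Sparse

The network of Theorem 1 has an arc for every requirement and every cost level available to it. Near a given price $\alpha_j$, however, distant cost levels need only be known roughly. We round their distances from $\alpha_j$ to powers of two and correct the fixed costs so that the current slacks are preserved.

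**Theorem 3.** *Let $c$ be nonincreasing, let $f,c,w,D,n$ be integers in $[0,B]$ with $B\ge2$, and put $m=N+|J|$. An integer optimal $(\alpha,\lambda)$ for SEP and an integer optimal $y$ for P can be found with $O(\log(mB))$ minimum-cost flow computations and $O(m\log^3(mB))$ further arithmetic operations. Each network has $O(m\log(mB))$ arcs and integer data polynomial in $mB$.*

**Proof.** For integer $r$, let $\rho(0)=0$ and $\rho(r)=\operatorname{sign}(r)\,2^{\lfloor\log_2|r|\rfloor}$ otherwise. The function $\rho$ is nondecreasing, and $\rho(r)$ lies between $r/2$ and $r$.

Given an integer feasible point $(\alpha,\lambda)$, define the *model* at this point to be SEP with data

$$\tilde b_{pj}=\alpha_j+\rho(b_{pj}-\alpha_j),\qquad\tilde f_p=f_p-G_p(\alpha)+\tilde G_p(\alpha),$$

where $\tilde G$ is $G$ computed with $\tilde b$. The model satisfies the hypotheses of Theorem 1, and $(\alpha,\lambda)$ has the same slacks in the model as in SEP. We claim:

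(a) Every point feasible for the model is feasible for SEP.

(b) The midpoint of $(\alpha,\lambda)$ and any feasible point of SEP is feasible for the model.

Let $\kappa_r(\Delta)=(\Delta-r)^+-(-r)^+$ and $r_{pj}=b_{pj}-\alpha_j$. At the point $(\alpha+\Delta,\lambda')$, constraint $p$ of SEP reads

$$G_p(\alpha)+\sum_{j:\,t_j\ge p}\kappa_{r_{pj}}(\Delta_j)\le f_p+\lambda'.$$

Constraint $p$ of the model is the same with $\rho(r_{pj})$ in place of $r_{pj}$. Now $\kappa_r(\Delta)$ equals $(\Delta-r)^+$ for $r\ge0$ and $\max\{\Delta,r\}$ for $r\le0$. In either case it can only grow as $r$ moves toward zero, so

$$\kappa_r(\Delta)\le\kappa_{\rho(r)}(\Delta)\le\kappa_{r/2}(\Delta)=\tfrac12\kappa_r(2\Delta).\tag{5}$$

The first inequality proves (a). For (b), let $(\alpha^*,\lambda^*)$ be feasible for SEP and take $\Delta=(\alpha^*-\alpha)/2$. By (5), the left-hand side of the model constraint is at most

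$$\tfrac12G_p(\alpha)+\tfrac12G_p(\alpha^*)\le f_p+\tfrac12(\lambda+\lambda^*).$$

*The iteration.* Put $R=\sum_pf_p+\sum_jb_{1j}$. By Theorem 1, SEP has an optimum with $\lambda\le R$. Start from $(\mathbf 0,0)$. In each round, use Theorem 1 to move to an integer optimum of the current model, with the additional arc capacity $\lambda\le R$.

The iterates are feasible by (a), and each round at least halves the optimality gap by (b). The gap is an integer, and it is initially at most $nf_1+\sum_jD_jb_{1j}$. It is therefore zero after $O(\log(mB))$ rounds.

*Recovering $y$.* Form the model at the final point $(\alpha,\lambda)$, without the bound on $\lambda$. By (a), this point is optimal for the model. Theorem 1 gives an integer $y$ optimal for the primal of the model, so (3) holds with the data of the model. The slacks $s_p$ are the same in both problems, and $\tilde b_{pj}-\alpha_j$ has the same sign as $b_{pj}-\alpha_j$. Hence (3) also holds with the original data, and $y$ is optimal for P.

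*The work per round.* Each $\tilde b_{pj}$ lies between $\alpha_j$ and $b_{pj}$, and the next price is at least $\min_p\tilde b_{pj}$. Thus the prices remain nonnegative. Feasibility gives $\alpha_j\le b_{1j}+f_1+R$, so all numbers are polynomial in $mB$.

For each $j$, the array $\tilde b_{pj}$ is consequently constant on each of $O(\log(mB))$ intervals of options, which we find by binary search in $c$. Requirement $j$ contributes $\alpha_j-w_jc_p$ to $G_p(\alpha)$ on a single interval of options, and it contributes a constant to $\tilde G_p(\alpha)$ on each of its intervals. Prefix sums therefore give all the $\tilde f_p$. Building a model takes $O(m\log^2(mB))$ operations.

Infinite arc bounds may be replaced by polynomial ones, using the vertex bound in the proof of Theorem 1. The potentials in the last step are shortest-path distances in the residual network. They can be obtained from one more flow computation, in which an added root sends one unit to every node. □

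Van den Brand et al. (2023, Theorem 1.1), building on Chen et al. (2022), compute an exact minimum-cost flow deterministically in time $m^{1+o(1)}\log U\log C$. Here $m$ is the number of arcs, $U$ bounds the integer capacities and demands, and $C$ bounds the integer costs.

Combining this with §2.1, we solve SM exactly in time $T^{1+o(1)}(\log B)^{O(1)}$ when $c$ is nonincreasing and $B$ bounds the data. In the same time we compute $\hat h(x)$ and a most violated inequality at any rational point $x$ whose coordinates have a common denominator at most $B$. For polynomial $B$, this is asymptotically less than the time needed to write down the original separation program.

### 3.3. Uncertain Demand and Technology

Now let the options be the nodes of a scenario tree, with $p\le t$ meaning that $p$ is $t$ or an ancestor of $t$. The limit on the number of plants becomes $\sum_{p\le l}y_p\le n$ for each leaf $l$. Probabilities and discount factors, scaled to integers, are absorbed into $f_p$ and $w_j$. With $y$ integer, P is then the multistage version of SM in which both demand and technological progress are random. Huang and Ahmed (2009) exploit total unimodularity on scenario trees in a capacity model whose operating costs do not depend on the installation date.

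**Theorem 4.** *Theorem 3 holds on a scenario tree with $N$ nodes, provided that $c$ is nonincreasing along every path from the root.*

**Proof.** The dual has a variable $\lambda_l\ge0$ for each leaf, with objective coefficient $-n$. In constraint $p$, the term $\lambda$ becomes $\sum_{l\ge p}\lambda_l$. Identity (1) holds with one term $\lambda_l(n-\sum_{p\le l}y_p)$ per leaf.

In the network, let node $0$ be the parent of the root, and read $p-1$ as the parent of $p$. Replace the arc $(0,N)$ by one arc $(0,l)$ per leaf. The intervals $[q_{ji},t_j]$ become directed paths in the tree, and flow conservation on the subtree rooted at $p$ gives (4). Thus Theorem 1 and its bound on each $\lambda_l$ remain valid.

The rounding argument and the recovery of $y$ are unchanged, and the prices are at most $b_{1j}+f_1+NR$. To build a model, perform the binary searches during a depth-first traversal that keeps the current root path in an array, and use subtree sums in place of prefix sums. □

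### 3.4. A Converse

One might hope that a simple formula could replace the flow computations when there are no fixed costs, as in the application that motivated the model. Such a formula would also give the value of every minimum-cost flow problem. The proof of the next theorem is in the appendix.

**Theorem 5.** *Consider a feasible minimum-cost flow problem with $m$ arcs and integer data of absolute value at most $B$. With $O(m)$ arithmetic operations, one can construct an activity with $T=O(m)$ periods, $f=\mathbf 0$, and nonincreasing $c$, together with a point $D/n$, such that the optimal flow cost is obtained from $\hat h(D/n)$ in $O(1)$ operations. The integers $c_t$, $D_t$, and $n$ are polynomial in $mB$.*

Thus, under improving technology, evaluating $\hat h$ needs only logarithmically many sparse flow computations, and it is at least as hard as finding the value of one. By Theorem 2, the same lower bound applies to SM.

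## 4. A Single Cost Increase

We say that an activity has *one setback* if its fixed costs are nonincreasing and $c_{t+1}\le c_t$ for all but one value of $t$. After the setback, the options cheaper than a given price can form two intervals instead of one. This is enough to express any linear system.

### 4.1. Encoding a Linear System

**Theorem 6.** *Let $A$ be a nonnegative integer matrix with no zero column, and let $a$ be a nonnegative integer vector. Let $N$ be the number of rows of $A$ plus the sum of its entries. With $O(N)$ arithmetic operations, one can construct an activity with one setback, $M=1$, and $T\le5N+1$, together with integers $n$, $V$, and $D_1,\ldots,D_T$, such that:*

1. *$(V/n,D/n)\in\operatorname{conv}(E)$ if and only if $Az=a$, $z\ge0$ has a solution;*
2. *SM with $n$ plants and demands $D$ has a plan of cost at most $V$ if and only if this system has an integer solution.*

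*All the numbers are polynomial in $N$ and $K=\max\{1,\max_ra_r\}$.*

**Proof.** We first rewrite the system. Form a sequence of labels $\sigma(1),\ldots,\sigma(N)$ as follows. For each row $r$ in turn, write the label $0$, followed by $A_{rl}$ copies of each column index $l\ge1$. Put $\sigma(N+1)=0$. Consider the following equations in $y,y'\in\mathbb R^N$:

$$y[i,N]+y'_i=K(N+1-i)\qquad\text{for }i=1,\ldots,N;\tag{6}$$

$$y[i,t]=K(t+1-i)\qquad\text{if }i<t+1\text{ are consecutive occurrences of a label};\tag{7}$$

$$y[i,N]+y'[i,t]=K(N+1-i)+a_r\qquad\text{if row }r\text{ occupies positions }i,\ldots,t.\tag{8}$$

There are at most $3N$ equations. Substitute $\zeta_i=K(N+1-i)-y[i,N]$, so that $\zeta_{N+1}=0$. Equations (7) say that $\zeta_i=z_{\sigma(i)}$ for some vector $z$, with $z_0=0$. Equations (6) say that $y'_i=\zeta_i$. Because every row begins with the label $0$, equations (8) then say that $Az=a$. Thus the solutions of (6)–(8) correspond bijectively to those of $Az=a$ through

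$$y_i=K-z_{\sigma(i)}+z_{\sigma(i+1)},\qquad y'_i=z_{\sigma(i)}.\tag{9}$$

Any nonnegative solution $z$ has all entries at most $K$. Hence (9) preserves nonnegativity and integrality in both directions. Every nonnegative solution also satisfies $y[1,N]+y'[1,N]\le W$, where $W=2KN$.

We next build an instance of P with unit weights and $n=2W$. The options, in time order, are

$$0,\ 1,\ldots,N,\ 1',\ldots,N',$$

with variables $y_0$, $y_i$, and $y'_i$. Their variable costs are $c_0=\Gamma=14N^2$ and $c_i=c_{i'}=2(N-i)$. The only increase is from $N$ to $1'$. We specify the requirements together with their prices.

- Each equation has the form $y[q,t]=D$ or $y[q,N]+y'[q,t]=D$, with $q\le t$. Give it a requirement of level $D$ and price $c_q+1$, attached to option $t$ or $t'$, respectively. Condition (2) for this requirement is precisely the equation.
- Attach to each option other than $0$ a *reserve* requirement of level $W$ and price $\Gamma$. Set $f_p=G_p(\alpha)>0$ for each such option.
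- Attach to option $0$ a requirement of level $W$ and price $\Gamma+f_1$. Set $f_0=G_0(\alpha)=f_1$. Condition (2) for this requirement is $y_0=W$.

The fixed costs can be computed by prefix sums, since each requirement contributes on at most two intervals. They are nonincreasing. Indeed, let $p\ne0$ have successor $p^+$. Passing from $p$ to $p^+$ removes the reserve term $\Gamma-c_p$ and increases each of at most $5N$ other terms by at most $2N$. Therefore

$$f_p-f_{p^+}\ge14N^2-2N-10N^2>0.\tag{10}$$

The point $(\alpha,0)$ is feasible for SEP with all slacks $s_p$ equal to zero. Put $V=\Psi(\alpha,0)$. By (1), every solution of P costs at least $V$, and $y$ attains $V$ exactly when it clears all requirements.

Such a $y$ satisfies (6)–(8). Conversely, take a nonnegative solution of (6)–(8) and set $y_0=W$. The result uses at most $n$ plants and clears all requirements, including the reserves. Unrolling the instance proves both statements. □

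Průša and Werner (2019) show that a general, sparsely encoded linear program reduces in nearly linear time to the relaxation of exact cover, that is, to a system $Az=\mathbf 1$, $z\ge0$ with a 0–1 matrix $A$. By Theorem 6, general linear feasibility therefore reduces in nearly linear time to membership in $\operatorname{conv}(E)$ for one activity with one setback. The integer version of the same system is $\mathcal{NP}$-complete (Garey and Johnson 1979), so SM with one setback is strongly $\mathcal{NP}$-hard.

### 4.2. Facets

The integrality in Theorem 2 also fails after one setback, and by an exponential margin.

**Theorem 7.** *For every $k\ge1$, there is an activity with one setback, $T=16k-3$ periods, and integer costs of magnitude $O(T^3)$ such that $\operatorname{conv}(E)$ has a facet $\mu\ge\alpha\cdot x$ in which some coefficient has denominator divisible by $2^k$.*

**Proof.** Apply the preceding construction to the $k\times k$ matrix $A$ with twos on the diagonal, ones just below it, and zeros elsewhere. Let $a$ be the first unit vector. Then $N=4k-1$, and (6)–(8) consist of $N+(N-k)+k=2N$ equations. It follows that $T=4N+1=16k-3$.

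Let $C$ be the square 0–1 matrix of these equations. Without sign restrictions, $Az=a$ has a unique solution, and $z_k=\pm2^{-k}$. By (9), $C$ is nonsingular, and some row of $C^{-1}$ has an entry whose denominator is divisible by $2^k$. Let $\theta\in[0,1)^{2N}$ be the fractional part of this row. Then $\theta C$ is integer.

Raise the price of equation $j$ from $c_q+1$ to $c_q+1+\theta_j$. It remains strictly between $c_q$ and $c_q+2$. Define the fixed costs and the price at option $0$ by the same rules as before. For $p\ne0$, the fixed cost changes by the integer $(\theta C)_p$, and (10) still holds. All costs are $O(N^3)$, and $\mu\ge\alpha\cdot x$ is valid for the unrolled activity.

This inequality is tight at the origin. It is also tight at the point $(f_p+c_p|S|,\mathbf 1_S)\in E$ whenever

$$\{j:t_j\ge p,\ \alpha_j>c_p\}\subseteq S\subseteq\{j:t_j\ge p,\ \alpha_j\ge c_p\}.$$

For $p=0$, the set $S$ consists of the requirement at option $0$ and any subset of the reserves. These vectors span all the corresponding coordinates. For $p\ne0$, the restriction of $\mathbf 1_S$ to the remaining coordinates is column $p$ of $C$. Since $C$ is nonsingular, the vectors $\mathbf 1_S$ span $\mathbb R^T$. Together with the origin, we have $T+1$ affinely independent tight points, so the inequality defines a facet. □

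## 5. Concluding Remarks

The assumption that technology improves has a precise computational value. Under it, the hull of the concave formulation is a network flow object, and both separation and the single-market problem with identical plants take almost-linear time for polynomially bounded integer data. With one exception to it, the same hull encodes general linear programming. Theorems 5–7 help explain why this hull has resisted a description like those of the mixed-integer formulations.

We have not performed computational tests. The $T^{1+o(1)}$ bound relies on a flow algorithm of mainly theoretical interest, but the reduction in §3.2 works with any network solver. Each of its iterates is a valid inequality, so a cutting-plane routine could stop as soon as it finds a violated one.

Our algorithms do not solve the full network problem SP, which is $\mathcal{NP}$-hard. For that problem they supply cuts, one activity at a time. It remains open to characterize exactly which orderings of the variable costs guarantee the integrality in Theorem 2.

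## Appendix

**Proof of Theorem 5.** Standard linear-size transformations make the flow problem uncapacitated, with nonnegative costs (Ahuja et al. 1993, §2.4). Add a hub joined in both directions to every node, and add the reverse of every original arc. Give the new arcs a sufficiently large polynomial cost, so that the optimal value is unchanged. The graph is now connected and Eulerian, and routing all supplies through the hub gives an integer feasible flow $g\ge0$.

Number the arcs $1,\ldots,N$ along an Euler tour $v_0,\ldots,v_N=v_0$. Let $\ell_p$ be the cost of arc $p$, and put $U=\ell[1,N]\ge1$. Define

$$Q=\{y\in\mathbb R^N_+:\ y[q,t]=\ell[q,t]\text{ whenever }q-1<t\text{ are consecutive visits to a node}\}.$$

The equations say that $\ell-y$ is a vector of potential differences. By flow duality, the optimal flow cost is $\ell\cdot g-\gamma$, where $\gamma=\min\{g\cdot y:y\in Q\}$. The polytope $Q$ contains $\ell$ and satisfies $y[1,N]=U$. It is integral because it is defined by an interval matrix. At most one of its equations ends at each $t$.

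*The requirements.* We use options $0,\ldots,N$, unit weights, $f=\mathbf 0$, and $n=2U$. The variable costs are $c_p=e_N-e_p$, where $0=e_0<e_1<\cdots<e_N$ will be chosen below. Let $(t,D,q)$ denote a requirement attached to $t$, with level $D$ and price $c_q$. Its clearing condition is

$$y[q+1,t]\le D\le y[q,t].$$

The *ordinary* requirements are:

- $(t,\ell[q,t],q)$ and $(t,\ell[q,t],q-1)$ for each equation of $Q$;
- $(t,U,0)$ for $t=1,\ldots,N$;
- $N$ further copies of $(N,U,0)$.

One more requirement is attached to option $0$, with level $U$ and price $c_0+\lambda$, where $\lambda>0$ is chosen below. A vector $y\ge0$ clears all the requirements if and only if $y_0=U$ and $(y_1,\ldots,y_N)\in Q$. In that case it uses exactly $n$ plants.

*The costs.* We choose the costs so that the slacks $s_p=\lambda-G_p(\alpha)$ are nearly proportional to $g_p$. With $j$ ranging over the ordinary requirements $(t_j,D_j,q_j)$, put

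$$\nu_p=|\{j:q_j<p\le t_j\}|,\qquad H_p=\sum_{j:\,t_j=p}(e_p-e_{q_j}).$$

Then $N\le\nu_p\le4N$ for $p\ge1$. For increasing $e$, we have $G_0(\alpha)=\lambda$, $G_1(\alpha)=\nu_1e_1$, and

$$G_{p+1}(\alpha)-G_p(\alpha)=\nu_{p+1}(e_{p+1}-e_p)-H_p\qquad(1\le p<N).\tag{11}$$

Set

$$L=4NU,\qquad S=L\max_pg_p+4N,\qquad e_1=16NSU,\qquad s_1=Lg_1,\qquad\lambda=\nu_1e_1+s_1.$$

For $p=1,\ldots,N-1$, define recursively

$$e_{p+1}=e_p+\Big\lfloor\frac{H_p+s_p-Lg_{p+1}}{\nu_{p+1}}\Big\rfloor,\qquad s_{p+1}=s_p+H_p-\nu_{p+1}(e_{p+1}-e_p).$$

By construction,

$$Lg_p\le s_p<Lg_p+4N\le S\qquad(1\le p\le N).\tag{12}$$

Suppose inductively that $e_0<\cdots<e_p$, with $1\le p<N$. At most three requirements are attached to $p$, and one of them has $q_j=0$, so $e_p\le H_p\le3e_p$. Since $e_p\ge2S$, the quantity $H_p+s_p-s_{p+1}$ lies between $e_p/2$ and $4e_p$. Hence

$$\frac{e_p}{8N}\le e_{p+1}-e_p\le\frac{4e_p}{N}.$$

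It follows that $e$ is increasing, all its gaps are at least $2SU$, and $e_N\le(1+4/N)^Ne_1\le55e_1$. By (11), the numbers $s_p$ are indeed the slacks, with $s_0=0$. Thus $(\alpha,\lambda)$ is feasible for SEP. Every nonzero difference $|\alpha_j-c_p|$ is at least $2SU$.

*The optimal value.* By Theorem 1, P has an optimum with $y$ integer. Suppose that an integer $y$ violates (2) for some $j$. Then at least one unit of capacity cheaper than $\alpha_j$ is unused, or at least one unit is served at a cost above $\alpha_j$. Hence $\delta_j\ge2SU$, and by (1) the cost is at least $\Psi(\alpha,\lambda)+2SU$.

If instead $y$ clears all requirements, its least cost is $\Psi(\alpha,\lambda)+s\cdot y$, which is at most $\Psi(\alpha,\lambda)+SU$. Such an integer $y$ exists because $\ell\in Q$. After unrolling, we therefore have $T\le4N+1$ and

$$n\hat h(D/n)-\Psi(\alpha,\lambda)=\min\{s\cdot y:\ y\in Q\cap\mathbb Z^N\}.$$

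For $y\in Q$, inequality (12) gives $L\,g\cdot y\le s\cdot y<L(g\cdot y+1)$. Because $Q$ is integral,

$$\gamma=\Big\lfloor\frac{n\hat h(D/n)-\Psi(\alpha,\lambda)}{L}\Big\rfloor.$$

The construction uses $O(N)=O(m)$ arithmetic operations on numbers polynomial in $mB$. □

## References

Adil, D., R. Kyng, R. Peng, S. Sachdeva. 2019. Iterative refinement for $\ell_p$-norm regression. *Proc. 30th ACM-SIAM Sympos. Discrete Algorithms*, 1405–1424.

Ahuja, R. K., T. L. Magnanti, J. B. Orlin. 1993. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, Englewood Cliffs, NJ.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proc. 63rd IEEE Sympos. Foundations Comput. Sci.*, 612–623.

Cornuéjols, G., G. L. Nemhauser, L. A. Wolsey. 1980. A canonical representation of simple plant location problems and its applications. *SIAM J. Algebraic Discrete Methods* **1** 261–272.

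De Loera, J. A., S. Onn. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17** 806–821.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman, San Francisco.

Hajiaghayi, M., W. Hu, J. Li, S. Li, B. Saha. 2016. A constant factor approximation algorithm for fault-tolerant $k$-median. *ACM Trans. Algorithms* **12**(3). arXiv:1307.2808.

Hinomoto, H. 1965. Capacity expansion with facilities under technological improvement. *Management Sci.* **11** 581–592.

Hochbaum, D. S., J. G. Shanthikumar. 1990. Convex separable optimization is not much harder than linear optimization. *J. ACM* **37** 843–862.

Huang, K., S. Ahmed. 2009. The value of multistage stochastic programming in capacity planning under uncertainty. *Oper. Res.* **57** 893–904.

Luedtke, J., G. L. Nemhauser. 2009. Strategic planning with start-time dependent variable costs. *Oper. Res.* **57** 1250–1261.

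Průša, D., T. Werner. 2019. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM J. Optim.* **29** 1745–1771.

Rajagopalan, S., M. R. Singh, T. E. Morton. 1998. Capacity expansion and replacement in growing markets with uncertain technological breakthroughs. *Management Sci.* **44** 12–30.

van den Brand, J., L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. 64th IEEE Sympos. Foundations Comput. Sci.* arXiv:2309.16629.

Veinott, A. F., H. M. Wagner. 1962. Optimal capacity scheduling—I. *Oper. Res.* **10** 518–532.
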